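# Convergence of TD learning with a logistic or other link function: A concavity criterion for random horizon problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning is often used to predict the outcome of an episode by passing a linear function of features through a logistic or softmax link, trained with the cross-entropy loss. To our knowledge, it has been open whether this algorithm converges. We answer the question for undiscounted random horizon problems and for a general class of links. The algorithm finds the true predictions on every problem where the model can represent them if and only if the variance function of the link is concave. This condition holds for the logistic and softmax links. For these two links and arbitrary linearly independent features, the weights stay bounded with probability one and satisfy an error bound. They need not converge: we give a logistic example with three weights in which convergence has probability zero.

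## 1. Introduction

Many tasks in reinforcement learning require a prediction of how an episode will end: who wins a game, whether a goal is reached, or whether an insurer is ruined. Temporal difference (TD) learning, which moves each prediction towards the next one, was introduced for such tasks by Sutton [21]. When the predictions are probabilities, they are usually produced by a logistic or softmax output, as in Tesauro's backgammon program [22]. Linear log-odds combined with the cross-entropy loss give *logistic TD learning*, used by Silver [20] for Go. Cross-entropy losses with bootstrapped targets are also used with much larger models [11, 13].

With an identity output, on-policy TD learning with linear function approximation converges with probability one [6, 9, 23]. Palmborg [15] extended the random horizon theory of Bertsekas & Tsitsiklis [6] to SARSA. Nonlinear approximations, on the other hand, can diverge [23]. The known positive results for them rely on additional structure, such as reversibility, homogeneity or overparameterisation [7, 14].

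Results on cross-entropy updates are scarce. Rowland et al. [19] studied categorical distributional algorithms, but analysed a mixture update in place of the gradient step. Bellemare et al. [4] obtained convergence with linear function approximation after removing the softmax. Thakoor et al. [24] proved convergence of a cross-entropy TD algorithm in the discounted tabular case, using the Kullback–Leibler divergence. Maystre et al. [13] considered outcome prediction in absorbing chains, with guarantees for the tabular case. These last two works are the closest to ours. Beyond the tabular case, Asadi et al. [1] treat general losses whose strong convexity dominates their dependence on the target. Pan et al. [16] treat a related generalised linear scheme, with a discount factor that is small relative to the bi-Lipschitz constant of the link.

None of these results settles the convergence of logistic TD learning with function approximation and no discounting, even when the model contains the true probabilities. The difficulty is that the slope of the link differs between states, so the negative definiteness behind the linear theory is lost.

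Our approach builds on that of [15]. There, each trajectory is one step of a Robbins–Monro algorithm, so the mean update is weighted by the expected number of visits to each state. Stability comes from combining Jensen's inequality for the square with the balance equation for these visit counts, an argument that goes back to [6]. We replace the square by the Bregman divergence of the link. Jensen's inequality is then needed in both arguments at once, and by a result of Bauschke & Borwein [3] it holds when the variance function of the link is concave. We show that concavity is also necessary for convergence. For the logistic and softmax links we then determine which guarantees survive when the model is misspecified.

Section 2 describes the prediction problem, and Section 3 the algorithm. Section 4 contains the assumptions, the theorems and their proofs. Section 5 discusses the role of the loss function and the limitations of the results. Proofs of three lemmas that use standard arguments are collected in the appendix.

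## 2. Prediction problem

Let $(S_u)$ be a Markov chain on a finite set $\mathcal S^+$, for instance the chain induced by a fixed policy. Its non-terminal states form the set $\mathcal S$, its transition probabilities are $p(s'\mid s)$, and $S_0$ has distribution $\lambda$ on $\mathcal S$. Write $P$ for the matrix of transition probabilities within $\mathcal S$, and $T=\min\{u:S_u\notin\mathcal S\}$ for the terminal time. Each terminal state $s$ carries an outcome $y(s)\in\mathbb R^m$. The aim is to learn
$$
v^*(s)=\operatorname E[y(S_T)\mid S_0=s],\qquad s\in\mathcal S.
$$
If $m=1$ and the outcomes are 0 and 1, then $v^*$ is the probability of winning.

Every function $v:\mathcal S\to\mathbb R^m$ is extended by $v=y$ on the terminal states. We set
$$
(\mathcal Tv)(s)=\sum_{s'\in\mathcal S^+}p(s'\mid s)v(s'),\qquad s\in\mathcal S.
$$
Since $\mathcal Tv^*=v^*$, we have, on $\mathcal S$,
$$
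\mathcal Tv-v=(P-I)(v-v^*).\tag{1}
$$

## 3. TD learning with a link function

Each $s\in\mathcal S$ has a feature matrix $\phi(s)\in\mathbb R^{d\times m}$. A weight vector $\theta\in\mathbb R^d$ gives the linear predictor and the prediction
$$
z_\theta(s)=\phi(s)^\top\theta,\qquad v_\theta(s)=g(z_\theta(s)).
$$
Here $g=\nabla\psi$ for a convex function $\psi:\mathbb R^m\to\mathbb R$. We call $g$ the *link*; in statistics it is called the inverse link. The main example is the *softmax link* for $m+1$ classes,
$$
\psi(z)=\log\Big(1+\sum_{k=1}^m e^{z_k}\Big).
$$
For $m=1$ this gives the *logistic link* $\sigma(z)=1/(1+e^{-z})$.

The matching loss [2] of a predictor $z$ against a target $a$ is $\psi(z)-a^\top z$. For the softmax link it is the cross-entropy. The algorithm takes a gradient step on this loss, with the next prediction held fixed as the target. As in [15], the weights change once per trajectory. For a trajectory $X=(S_0,\dots,S_T)$, define
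$$
H(\theta,X)=\sum_{u=0}^{T-1}\phi(S_u)\big(v_\theta(S_{u+1})-v_\theta(S_u)\big).
$$

> **Algorithm 1**
>
> Input: link $g$, features $\phi$, step sizes $(\alpha_t)$, initial weights $\theta_0\in\mathbb R^d$.
>
> For $t=0,1,2,\dots$:
>
> 1. Sample a trajectory $X_{t+1}$, independently of the earlier ones.
> 2. Set $\theta_{t+1}=\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1})$.

We write $h(\theta)=\operatorname E[H(\theta,X)]$, and $\mathcal F_t$ for the $\sigma$-field generated by $X_1,\dots,X_t$. Coordinates of $\theta$, $h$ and $H$ are written $\theta^{(i)}$, $h^{(i)}$ and $H^{(i)}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 4. Convergence of the algorithm

### 4.1 Preliminaries

Four assumptions are in force throughout.

**Assumption 4.1.** The function $\psi$ is twice continuously differentiable, and $0\prec\nabla^2\psi(z)\preceq LI$ for all $z$, for some $L<\infty$.

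By [18, Thm 26.5] and the inverse function theorem, $g$ is then a $C^1$ diffeomorphism onto an open convex set $\mathcal M$. The convex conjugate $\psi^*$ satisfies $\nabla\psi^*=g^{-1}$ on $\mathcal M$. The *variance function* of the link is
$$
V(\mu)=\nabla^2\psi(g^{-1}(\mu))=\big(\nabla^2\psi^*(\mu)\big)^{-1},\qquad\mu\in\mathcal M.
$$
We call $V$ *concave* if $\mu\mapsto w^\top V(\mu)w$ is concave for every $w\in\mathbb R^m$.

**Assumption 4.2.** (i) From every state the chain terminates with probability one, and every state in $\mathcal S$ is visited with positive probability. (ii) All outcomes lie in the closure of $\mathcal M$, and $v^*(s)\in\mathcal M$ for all $s\in\mathcal S$.

**Assumption 4.3.** The linear map $\theta\mapsto z_\theta$ is injective.

**Assumption 4.4.** The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

A *problem* is a tuple $(p,\lambda,y,\phi)$ satisfying Assumptions 4.2 and 4.3. It is *realisable* if $v^*=v_{\theta^*}$ for some $\theta^*$, which is then unique.

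*Remark 4.1.* For the softmax link, $\mathcal M$ is the open simplex and $V(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top$, which is concave. The number $w^\top V(\mu)w$ is the variance of a random variable with values in $\{0,w_1,\dots,w_m\}$. Its range is at most $\sqrt2\|w\|$, so we may take $L=1/2$. Assumption 4.2(ii) asks that every class have positive probability from every non-terminal state.

*Remark 4.2.* If $m=1$ and $g$ is twice differentiable, then $V'(g(z))=g''(z)/g'(z)$. Hence **$V$ is concave if and only if $g'$ is log-concave**. This holds for the identity, logistic, probit, complementary log-log and softplus links. It fails for the arctangent. It also fails for every non-affine link whose derivative is bounded away from zero, since a concave function on $\mathbb R$ that is bounded below is constant.

Let $\eta(s)>0$ be the expected number of visits to $s\in\mathcal S$. By Assumption 4.2(i), $I-P$ is invertible and $\eta^\top=\lambda^\top(I-P)^{-1}$. This is the balance equation
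$$
\eta^\top P=\eta^\top-\lambda^\top.\tag{2}
$$
For $f:\mathcal S\to\mathbb R^m$ put $\|f\|_\eta^2=\sum_s\eta(s)\|f(s)\|^2$. The Bregman divergence of the link is
$$
B(a,b)=\psi^*(a)-\psi^*(b)-g^{-1}(b)^\top(a-b),\qquad a,b\in\mathcal M.
$$
For the softmax link it is the Kullback–Leibler divergence $\sum_{k=0}^m a_k\log(a_k/b_k)$, where $a_0=1-\sum_{k\ge1}a_k$ and likewise for $b_0$.

Note that $\mathcal Tv_\theta(s)\in\mathcal M$ for all $s\in\mathcal S$. If $s$ has a non-terminal successor, then $\mathcal Tv_\theta(s)$ is a convex combination of points of $\overline{\mathcal M}$ with positive weight on an interior point. Otherwise it equals $v^*(s)$. With $z^*=g^{-1}(v^*)$, we may therefore define
$$
\ell(\theta)=\sum_{s\in\mathcal S}\lambda(s)B\big(v_\theta(s),v^*(s)\big)+\sum_{s\in\mathcal S}\eta(s)B\big(\mathcal Tv_\theta(s),v_\theta(s)\big),
\qquad
\varepsilon(\theta)=\|z_\theta-z^*\|_\eta .
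$$
Thus $\ell$ is the error of the initial prediction plus the expected total Bellman error along a trajectory. The quantity $\varepsilon$ is the approximation error on the scale of the linear predictor.

### 4.2 Convergence theorems

The first theorem identifies the links for which the algorithm is consistent.

**Theorem 4.1.**

(i) *Suppose that $V$ is concave. On every realisable problem, $\theta_t\to\theta^*$ with probability one, for every $\theta_0$. Moreover, on every problem with the same state sets whose data $(p,\lambda,y,\phi)$ are sufficiently close to those of a given realisable problem, $(\theta_t)$ converges with probability one to the unique zero of $h$.*

(ii) *Suppose that $V$ is not concave. Then there is a realisable problem with $d=2$ on which $\operatorname P(\theta_t\to\theta^*)=0$, for every $\theta_0$ and all step sizes satisfying Assumption 4.4.*

The next two theorems do not assume realisability.

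**Theorem 4.2.** *For the softmax link, and in particular the logistic link, the following hold on every problem.*

(i) *There is a constant $R$, depending only on the problem, such that $\limsup_t\|\theta_t\|\le R$ with probability one.*

(ii) *Let $K_0=2\max_s\|\phi(s)\|^2\operatorname E[T^2]$. For all $\bar\theta\in\mathbb R^d$ and $n\ge1$,*
$$
\frac{\sum_{t=1}^n\alpha_t\operatorname E[\ell(\theta_{t-1})]}{\sum_{t=1}^n\alpha_t}
\le\varepsilon(\bar\theta)^2+\frac{\|\theta_0-\bar\theta\|^2+K_0\sum_{t=1}^n\alpha_t^2}{\sum_{t=1}^n\alpha_t}.
$$

The last term in (ii) tends to zero. The coefficient of $\varepsilon(\bar\theta)^2$ is 1, whatever the horizon and however close the probabilities are to zero or one.

**Theorem 4.3.** *For the logistic link there is a problem with nine non-terminal states, $T\le2$ and $d=3$ on which, with probability one, $(\theta_t)$ does not converge. This holds for every $\theta_0$ and all step sizes satisfying Assumption 4.4.*

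**Proof overview.** For Theorem 4.1(i) we verify the three conditions of the stochastic approximation theorem in Section 4.3. The main step is Lemma 4.3. A three-point identity expresses the drift towards $v^*$ through Bregman divergences, and Jensen's inequality together with (2) makes the divergences from $v^*$ telescope. Lemma 4.4 extends this to an arbitrary comparison point. It gives the second part of Theorem 4.1(i) and, with Lemma 4.5, Theorem 4.2.

For Theorem 4.1(ii) we place a single violation of concavity in the middle of a long trajectory. A feature is switched on slowly before that point and off slowly after it, so that the other transitions provide almost no damping. For Theorem 4.3 we make three weights inhibit one another in a cycle. In both cases the relevant equilibrium is unstable, and Lemma 4.6 shows that the algorithm does not converge to it.

### 4.3 Theorem from Benveniste et al.

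We use the following result, which is also the basis of [15].

**Theorem 4.4** ([5, Part II, Section 5.1, Theorem 1]). *Let $\theta_{t+1}=\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1})$, with step sizes as in Assumption 4.4. Suppose that the following conditions hold.*

- *Robbins–Monro assumption: the conditional law of $X_{t+1}$ given the past depends only on $\theta_t$. Write $\operatorname E_\theta$ for expectation under this law, and $h(\theta)=\operatorname E_\theta[H(\theta,X)]$.*
- *Square integrability: there is $K$ such that $\operatorname E_\theta\|H(\theta,X)\|^2\le K(1+\|\theta\|^2)$ for all $\theta$.*
- *Stability: there is $\hat\theta$ such that $\sup_{\nu\le\|\theta-\hat\theta\|\le1/\nu}(\theta-\hat\theta)^\top h(\theta)<0$ for every $\nu\in(0,1)$.*

*Then $\theta_t\to\hat\theta$ with probability one.*

For continuous $h$, the stability condition is equivalent to
$$
(\theta-\hat\theta)^\top h(\theta)<0\qquad\text{for all }\theta\ne\hat\theta.\tag{3}
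$$

### 4.4 Preliminary results

Lemma 4.1 follows the corresponding calculations in [15]. In Lemma 4.2, part (ii) is the three-point identity of Chen & Teboulle [8], and part (iii) is due to Bauschke & Borwein [3]. Both lemmas are proved in the appendix.

**Lemma 4.1.** *The mean update is the continuously differentiable function*
$$
h(\theta)=\sum_{s\in\mathcal S}\eta(s)\phi(s)\big(\mathcal Tv_\theta(s)-v_\theta(s)\big).\tag{4}
$$
*There is $K$ such that $\operatorname E\|H(\theta,X)\|^2\le K(1+\|\theta\|^2)$ for all $\theta$. For the softmax link, $\operatorname E\|H(\theta,X)\|^2\le K_0<\infty$.*

**Lemma 4.2.** *Let $a,b,c\in\mathcal M$.*

(i) $B(a,b)\ge\|a-b\|^2/(2L)$.

(ii) $\big(g^{-1}(b)-g^{-1}(c)\big)^\top(a-b)=B(a,c)-B(b,c)-B(a,b)$.

(iii) *If $V$ is concave, then $B$ is convex on $\mathcal M\times\mathcal M$.*

Part (i) and (1) give
$$
2L\,\ell(\theta)\ge\|\mathcal Tv_\theta-v_\theta\|_\eta^2=\|(I-P)(v_\theta-v^*)\|_\eta^2.\tag{5}
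$$
In particular, $\ell(\theta)>0$ unless $v_\theta=v^*$.

The next lemma takes the place of negative definiteness in the linear theory.

**Lemma 4.3.** *If $V$ is concave, then for every $\theta$,*
$$
\sum_{s\in\mathcal S}\eta(s)\big(z_\theta(s)-z^*(s)\big)^\top\big(\mathcal Tv_\theta(s)-v_\theta(s)\big)\le-\ell(\theta).
$$

*Proof.* Write $v=v_\theta$, and let $F(s)=B(v(s),v^*(s))$ for $s\in\mathcal S$. We first show that
$$
B\big(\mathcal Tv(s),v^*(s)\big)\le(PF)(s).\tag{6}
$$
Since $v^*=\mathcal Tv^*$, the pair $(\mathcal Tv(s),v^*(s))$ is the average of the pairs $(v(s'),v^*(s'))$ with weights $p(s'\mid s)$. At a terminal state $s'$, both entries equal $y(s')$.

Fix $\mu\in\mathcal M$ and $r\in(0,1)$, and replace each $y(s')$, in both entries, by $(1-r)y(s')+r\mu\in\mathcal M$. By Lemma 4.2(iii) and Jensen's inequality, the value of $B$ at the modified average is at most $(PF)(s)$, because the terminal states contribute zero. As $r\downarrow0$, the modified average tends to $(\mathcal Tv(s),v^*(s))\in\mathcal M\times\mathcal M$. Continuity of $B$ gives (6).

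Now apply Lemma 4.2(ii) with $a=\mathcal Tv(s)$, $b=v(s)$ and $c=v^*(s)$. Together with (6), it gives
$$
\big(z_\theta(s)-z^*(s)\big)^\top\big(\mathcal Tv(s)-v(s)\big)\le(PF)(s)-F(s)-B\big(\mathcal Tv(s),v(s)\big).
$$
Multiply by $\eta(s)$ and sum over $s$. By (2), $\eta^\top(PF-F)=-\lambda^\top F$, so the right-hand side sums to $-\ell(\theta)$. ∎

**Lemma 4.4.** *If $V$ is concave, then for all $\theta,\bar\theta\in\mathbb R^d$,*
$$
(\theta-\bar\theta)^\top h(\theta)\le-\tfrac12\ell(\theta)+L\,\varepsilon(\bar\theta)^2.
$$

*Proof.* Let $\delta=\mathcal Tv_\theta-v_\theta$. By (4), the left-hand side equals
$$
\sum_s\eta(s)\big(z_\theta(s)-z^*(s)\big)^\top\delta(s)-\sum_s\eta(s)\big(z_{\bar\theta}(s)-z^*(s)\big)^\top\delta(s).
$$
The first sum is at most $-\ell(\theta)$ by Lemma 4.3. By the Cauchy–Schwarz inequality and (5), the absolute value of the second is at most
$$
\varepsilon(\bar\theta)\|\delta\|_\eta\le L\,\varepsilon(\bar\theta)^2+\frac{\|\delta\|_\eta^2}{4L}\le L\,\varepsilon(\bar\theta)^2+\tfrac12\ell(\theta).\qquad∎
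$$

**Lemma 4.5.** *For the softmax link, $\ell(\theta)\to\infty$ as $\|\theta\|\to\infty$.*

*Proof.* Suppose that $\|\xi_j\|\to\infty$ while $\ell(\xi_j)$ stays bounded. Along a subsequence, $v_{\xi_j}$ converges to a function $\bar v$ with values in the closed simplex. If $\bar v(s)\in\mathcal M$ for all $s\in\mathcal S$, then $z_{\xi_j}$ converges, which contradicts Assumption 4.3. So $\bar v_k(s_0)=0$ for some $s_0\in\mathcal S$ and some class $k\in\{0,\dots,m\}$.

Let $Z=\{s\in\mathcal S^+:\bar v_k(s)=0\}$. The Kullback–Leibler divergence satisfies
$$
B(a,b)\ge a_k\log(1/b_k)-\log(m+1).
$$
The terms $B(\mathcal Tv_{\xi_j}(s),v_{\xi_j}(s))$ are bounded in $j$, so $(\mathcal T\bar v)_k(s)=0$ for every $s\in Z\cap\mathcal S$. All successors of such a state therefore belong to $Z$. Hence the chain started at $s_0$ terminates in $Z$, and $v_k^*(s_0)=0$. This contradicts Assumption 4.2(ii). ∎

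The last lemma is a simple case of non-convergence to unstable points. Its proof, given in the appendix, follows the two-step strategy of Pemantle [17] and covers all step sizes in Assumption 4.4.

**Lemma 4.6.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^d$, and let $\Pi\hat\theta=0$. Suppose that there are a neighbourhood $U$ of $\hat\theta$ and constants $c,C>0$ such that, for all $\theta\in U$,*
$$
(\Pi\theta)^\top h(\theta)\ge0,\qquad\|\Pi H(\theta,X)\|\le C\ \text{ a.s.},\qquad\operatorname E\|\Pi H(\theta,X)\|^2\ge c.
$$
*Then $\operatorname P(\theta_t\to\hat\theta)=0$.*

### 4.5 Proof of Theorem 4.1

#### 4.5.1 Robbins–Monro assumption and square integrability

The trajectories are independent and identically distributed, so the Robbins–Monro assumption holds. Square integrability is part of Lemma 4.1. For part (i) it remains to verify (3).

#### 4.5.2 Stability on a realisable problem

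Here $\varepsilon(\theta^*)=0$. Lemma 4.4 and (5) give
$$
(\theta-\theta^*)^\top h(\theta)\le-\frac1{4L}\|(I-P)(v_\theta-v^*)\|_\eta^2.\tag{7}
$$
The map $\theta\mapsto v_\theta$ is injective and $I-P$ is invertible, so the right-hand side is negative for $\theta\ne\theta^*$. Theorem 4.4 now gives $\theta_t\to\theta^*$ with probability one.

#### 4.5.3 Stability near a realisable problem

On the realisable problem, $h(\theta^*)=0$. Put $\theta=\theta^*+r\xi$ in (7), with $\xi\neq0$, divide by $r^2$ and let $r\to0$. This gives
$$
\xi^\top\nabla h(\theta^*)\xi\le-\frac1{4L}\|(I-P)a\|_\eta^2<0,\qquad\text{where }a(s)=V(v^*(s))\,z_\xi(s).\tag{8}
$$

Take any sequence of problems, indexed by $k$, whose data converge to those of the realisable problem. Denote their associated functions by $h_k$, $\ell_k$ and $\varepsilon_k$. It suffices to show that, for all large $k$, $h_k$ has a zero at which (3) holds. The quantities $(I-P)^{-1}$, $\eta$, $v^*$ and $z^*$ depend continuously on the data. By (4), $\nabla h_k\to\nabla h$ locally uniformly.

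*Claim.* For each $r>0$ there is $c_r>0$ such that, for all large $k$,
$$
\ell_k(\theta)\ge c_r\qquad\text{whenever }\|\theta-\theta^*\|\ge r.\tag{9}
$$

To see this, suppose that $\ell_k(\xi_k)\to0$ along a subsequence. By (5), the predictions of problem $k$ at $\xi_k$ converge to $v^*$. Since $v^*$ takes values in $\mathcal M$, the linear predictors converge to $z^*=z_{\theta^*}$. The feature maps converge to an injective linear map, so $\xi_k\to\theta^*$. This proves the claim.

We have $\varepsilon_k(\theta^*)\to0$. For each $r>0$ and all large $k$, Lemma 4.4 and (9) therefore give $(\theta-\theta^*)^\top h_k(\theta)<0$ whenever $\|\theta-\theta^*\|\ge r$. By Brouwer's theorem, a continuous vector field pointing inwards on a sphere has a zero inside it. Hence $h_k$ has a zero $\hat\theta_k$, and $\hat\theta_k\to\theta^*$. In particular, $\varepsilon_k(\hat\theta_k)\to0$.

By (8), there is $r_0>0$ such that, for all large $k$, the quadratic form of $\nabla h_k$ is negative definite throughout the ball $\|\theta-\theta^*\|\le r_0$. For $\theta\neq\hat\theta_k$ in this ball, integration along the segment from $\hat\theta_k$ to $\theta$ gives $(\theta-\hat\theta_k)^\top h_k(\theta)<0$. For $\theta$ outside the ball, Lemma 4.4 and (9) give
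$$
(\theta-\hat\theta_k)^\top h_k(\theta)\le-\tfrac12c_{r_0}+L\,\varepsilon_k(\hat\theta_k)^2<0
$$
for large $k$. Thus (3) holds, which also shows that the zero is unique. This completes the proof of part (i).

#### 4.5.4 Necessity of concavity

Suppose that $V$ is not concave. Since $V$ is continuous, concavity fails at a midpoint. So there are $w\ne0$ and distinct $\mu_1,\mu_2\in\mathcal M$ such that, with $\mu_0=(\mu_1+\mu_2)/2$ and $V_i=V(\mu_i)$,
$$
w^\top V_0w<q:=\tfrac12w^\top(V_1+V_2)w.
$$
Define
$$
w_0=\tfrac12V_0^{-1}(V_1+V_2)w,\qquad w_1=w_2=w,\qquad q_0=w_0^\top V_0w_0.
$$
Expanding $(w_0-w)^\top V_0(w_0-w)\ge0$ gives $q_0\ge2q-w^\top V_0w>q$. Choose $n$ such that $(n-1)q_0>(n+1)q$.

The non-terminal states are the triples $(\varsigma,i,j)$ with $\varsigma\in\{-1,1\}$, $i\in\{0,1,2\}$ and $1\le j\le n$. A trajectory starts at $(\varsigma,0,1)$, with $\varsigma$ uniform, and follows the path
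$$
(\varsigma,0,1)\to\dots\to(\varsigma,0,n)\to(\varsigma,i,n)\to\dots\to(\varsigma,i,1).
$$
The branch $i\in\{1,2\}$ is chosen uniformly on leaving $(\varsigma,0,n)$. From $(\varsigma,i,1)$ the chain terminates with outcome $\mu_i+\kappa w$ or $\mu_i-\kappa w$, with equal probabilities. Here $\kappa>0$ is small enough that all outcomes lie in $\mathcal M$. Then $v^*(\varsigma,i,j)=\mu_i$.

Define the features by
$$
z_\theta(\varsigma,i,j)=\theta^{(1)}\,\varsigma\,\frac jn\,w_i+\theta^{(2)}g^{-1}(\mu_i).
$$
Both features are non-zero. The first is odd in $\varsigma$ and the second is even, so Assumption 4.3 holds. The problem is realisable, with $\theta^*=(0,1)$.

When $\theta^{(1)}=0$, the predictions do not depend on $\varsigma$, so the contributions of $\varsigma=\pm1$ to $h^{(1)}$ cancel. Thus
$$
h^{(1)}(0,\theta^{(2)})=0\qquad\text{for all }\theta^{(2)}.\tag{10}
$$
At $\theta^*$, the derivative of $v_\theta(\varsigma,i,j)$ with respect to $\theta^{(1)}$ is $\varsigma(j/n)V_iw_i$. At terminal states it is zero. Summing over the first stretch, the branching step and the last stretch gives
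$$
\begin{aligned}
\frac{\partial h^{(1)}}{\partial\theta^{(1)}}(\theta^*)
&=\sum_{j=1}^{n-1}\frac j{n^2}\,q_0+w_0^\top\Big(\tfrac12(V_1+V_2)w-V_0w_0\Big)-\sum_{j=1}^n\frac j{n^2}\,q\\
&=\frac{(n-1)q_0-(n+1)q}{2n}>0.
\end{aligned}
$$
By continuity of this derivative and (10), $\theta^{(1)}h^{(1)}(\theta)\ge0$ on a ball $U$ around $\theta^*$.

Since $T=2n$, $H$ is bounded on $U$. Given the non-terminal part of the trajectory, $H^{(1)}$ has variance $(\kappa\|w\|^2/n)^2>0$. Lemma 4.6, with $\Pi$ the projection onto the first coordinate, gives $\operatorname P(\theta_t\to\theta^*)=0$. ∎

### 4.6 Proof of Theorem 4.2

(i) By Lemma 4.4 with $\bar\theta=0$ and Lemma 4.5, there is $R>0$ such that $\theta^\top h(\theta)\le-1$ whenever $\|\theta\|\ge R$. Put $\rho(\theta)=1-R/\max(R,\|\theta\|)$. The point of the ball $\{\|\cdot\|\le R\}$ closest to $\theta$ is $(1-\rho(\theta))\theta$.

Let $W_t$ be the squared distance from $\theta_t$ to this ball. Then
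$$
W_{t+1}\le\|\rho(\theta_t)\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1})\|^2,
$$
and Lemma 4.1 gives
$$
\operatorname E[W_{t+1}\mid\mathcal F_t]\le W_t-2\alpha_{t+1}\rho(\theta_t)+K_0\alpha_{t+1}^2.
$$
Therefore
$$
W_t+2\sum_{k<t}\alpha_{k+1}\rho(\theta_k)+K_0\sum_{k>t}\alpha_k^2
$$
is a non-negative supermartingale. With probability one, $W_t$ converges and $\sum_k\alpha_{k+1}\rho(\theta_k)<\infty$. A positive limit of $W_t$ would keep $\rho(\theta_t)$ bounded away from zero for large $t$, contradicting $\sum_k\alpha_k=\infty$. So $W_t\to0$.

(ii) By Lemmas 4.1 and 4.4, with $L=1/2$,
$$
\operatorname E\|\theta_t-\bar\theta\|^2\le\operatorname E\|\theta_{t-1}-\bar\theta\|^2-\alpha_t\operatorname E[\ell(\theta_{t-1})]+\alpha_t\varepsilon(\bar\theta)^2+K_0\alpha_t^2.
$$
Sum over $t=1,\dots,n$ and divide by $\sum_{t=1}^n\alpha_t$. ∎

### 4.7 Proof of Theorem 4.3

The construction uses the cyclic inhibition familiar from the repressilator of Elowitz & Leibler [10]. Indices $i$ are taken modulo 3, and $e_i$ are the unit vectors of $\mathbb R^3$. There are two terminal states, with outcomes 0 and 1. The nine non-terminal states are as follows.

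| State | Initial probability | Feature | Next step |
|---|---|---|---|
| $a_i$ | $1/603$ | $10e_i$ | moves to $b_i$ |
| $b_i$ | $0$ | $-e_{i+1}$ | terminates; outcome 1 has probability $1/2$ |
| $c_i$ | $200/603$ | $e_i/10$ | terminates; outcome 1 has probability $9/10$ |

Assumptions 4.2 and 4.3 hold. The states $a_i$, $b_{i-1}$ and $c_i$ contribute to coordinate $i$ of (4). Using $\sigma(-x)=1-\sigma(x)$, we obtain
$$
603\,h^{(i)}(\theta)=\tfrac{57}2-G(\theta^{(i)})-10\sigma(\theta^{(i+1)}),\qquad G(x)=10\sigma(10x)+\sigma(x)+20\sigma(x/10).
$$

*The mean update has exactly one zero.* The function $G+10\sigma$ is less than $28.3$ at $x=0.9$ and greater than $28.53$ at $x=1$. So it equals $57/2$ at some $\vartheta\in(0.9,1)$, and $\hat\theta=(\vartheta,\vartheta,\vartheta)$ is a zero of $h$. Both $G$ and $\sigma$ are strictly increasing, so any zero $\theta$ satisfies
$$
\operatorname{sign}(\theta^{(i)}-\vartheta)=-\operatorname{sign}(\theta^{(i+1)}-\vartheta)\qquad\text{for all }i.
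$$
The cycle has odd length, which forces $\theta=\hat\theta$.

*No other point can be a limit.* Since $H$ is bounded, the martingale $\sum_t\alpha_{t+1}\big(H(\theta_t,X_{t+1})-h(\theta_t)\big)$ converges with probability one. If $(\theta_t)$ also converges, then so does $\sum_t\alpha_{t+1}h(\theta_t)$. As $\sum_t\alpha_t=\infty$, the limit must be a zero of $h$.

*The zero is not a limit.* Let $\Pi$ project onto the vectors whose coordinates sum to zero. Such a vector $x$ satisfies $\sum_ix^{(i)}x^{(i+1)}=-\|x\|^2/2$. Hence
$$
\begin{aligned}
603\,x^\top\nabla h(\hat\theta)x&=\big(5\sigma'(\vartheta)-G'(\vartheta)\big)\|x\|^2\\
&=\big(4\sigma'(\vartheta)-100\sigma'(10\vartheta)-2\sigma'(\vartheta/10)\big)\|x\|^2\\
&\ge\big(4\sigma'(1)-100e^{-9}-\tfrac12\big)\|x\|^2\ge\tfrac14\|x\|^2,
\end{aligned}
$$
because $4\sigma'(1)>0.78$ and $100e^{-9}<0.02$.

Now let $x=\Pi\theta$. The coordinates of $\theta-x$ are equal, and therefore so are those of $h(\theta-x)$. Thus $x^\top h(\theta-x)=0$. For $\theta$ in a sufficiently small ball $U$ around $\hat\theta$, it follows that
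$$
x^\top h(\theta)=\int_0^1x^\top\nabla h(\theta-x+rx)\,x\,dr\ge0.
$$
A trajectory that starts at $c_1$ and has outcome 0 gives $\Pi H=-\sigma(\theta^{(1)}/10)\,\Pi e_1/10$. So $\operatorname E\|\Pi H\|^2$ is bounded away from zero on $U$. Lemma 4.6 gives $\operatorname P(\theta_t\to\hat\theta)=0$. ∎

## 5. Discussion

Concavity of the variance function is the exact condition under which Algorithm 1 is consistent on all realisable random horizon problems. Logistic and softmax TD learning satisfy it. They also converge under small misspecification, and their weights remain bounded under any misspecification. Unlike linear TD learning, they can fail to converge on-policy.

The choice of loss matters as well as the choice of link. The nonlinear TD update of [21, 22] uses the squared loss, which multiplies each term of $H$ by $\sigma'(z_\theta(S_u))$. That update can diverge on a realisable problem. Take two states visited in succession, with scalar features 1 and 3, followed by an outcome that is 0 or 1 with equal probabilities. Then $\theta^*=0$. For $\theta\ge2$ and $x=e^{-\theta}$, the update direction is, whatever the outcome, at least
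$$
\frac{x^2(1-x)}{(1+x)^2(1+x^3)}-3x^3\ge\frac{x^2}4.
$$
From any $\theta_0\ge2$, the weight therefore tends to infinity, and both predictions tend to 1 instead of $1/2$. Algorithm 1 converges to the correct predictions on the same problem, by Theorem 4.1.

The positive results use the update only through its mean and its second moment, so they also apply to discounted problems. Suppose that transitions $(s,s')$ are sampled independently from an irreducible chain in its stationary distribution $\pi$, and that the target is $(1-\gamma)r(s)+\gamma v_\theta(s')$, with $r(s)\in\overline{\mathcal M}$. Consider the random horizon problem that starts from $\pi$ and terminates from $s$ with probability $1-\gamma$ and outcome $r(s)$. It has $\eta=\pi/(1-\gamma)$, so the discounted mean update is $(1-\gamma)h$. For concave $V$, realisable discounted problems are thus solved for every $\gamma<1$.

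Some limitations remain. The neighbourhood in Theorem 4.1(i) is not explicit. The approximation error in Theorem 4.2 is measured in log-odds, and Assumption 4.2(ii) excludes non-terminal states from which some class is impossible. In a game with two outcomes, positions that are already decided must therefore be treated as terminal. Finally, the policy is fixed. Combining a link function with a behaviour policy that depends on the weights, as in [15], is not treated here.

## Appendix A. Proofs of Lemmas 4.1, 4.2 and 4.6

### A.1 Proof of Lemma 4.1

With $N=(I-P)^{-1}$, we have $\operatorname E[T^2]=\lambda^\top(2N-I)N\mathbf 1<\infty$ [12, Thm 3.3.5]. Since $g$ is Lipschitz and the state set is finite, $\|H(\theta,X)\|\le C_1T(1+\|\theta\|)$ for a constant $C_1$. For the softmax link, any two points of $\overline{\mathcal M}$ are at distance at most $\sqrt2$, so $\|H(\theta,X)\|\le\sqrt2\,T\max_s\|\phi(s)\|$. This gives both moment bounds.

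By dominated convergence and the Markov property,
$$
h(\theta)=\sum_{u\ge0}\sum_{s\in\mathcal S}\operatorname P(S_u=s,\,u<T)\,\phi(s)\big(\mathcal Tv_\theta(s)-v_\theta(s)\big).
$$
Summing over $u$ gives (4). It is continuously differentiable because $g$ is. ∎

### A.2 Proof of Lemma 4.2

Put $Q(x,\mu)=x^\top V(\mu)^{-1}x$. Taylor's formula for $\psi^*$ gives
$$
B(a,b)=\int_0^1(1-r)\,Q\big(a-b,\;b+r(a-b)\big)\,dr.
$$
Part (i) follows from $V\preceq LI$. Part (ii) follows by substituting the definition of $B$. For part (iii), note that
$$
Q(x,\mu)=\sup_w\big\{2w^\top x-w^\top V(\mu)w\big\}.
$$
If $V$ is concave, this is a supremum of convex functions of $(x,\mu)$. The arguments of $Q$ in the integral are linear in $(a,b)$, so $B$ is convex. ∎

### A.3 Proof of Lemma 4.6

Let $x_t=\Pi\theta_t$ and $\beta_n=(\sum_{t>n}\alpha_t^2)^{1/2}>0$. The events
$$
E_n=\{\theta_t\in U\text{ for all }t\ge n,\text{ and }x_t\to0\}
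$$
increase with $n$, and their union contains $\{\theta_t\to\hat\theta\}$. Fix $n$, and let $\tau$ be the first $t\ge n$ at which $\theta_t\notin U$ or $\|x_t\|>2C\beta_n$.

*Step 1: on $\{\tau<\infty\}$, $\operatorname P(E_n\mid\mathcal F_\tau)\le1/4$.* This is clear if $\theta_\tau\notin U$. Otherwise, consider $\|x_t\|$ for $t\ge\tau$, stopped when $\theta_t$ leaves $U$. It is a submartingale, because for $\theta_t\in U$,
$$
\operatorname E[\|x_{t+1}\|\mid\mathcal F_t]\ge\|x_t+\alpha_{t+1}\Pi h(\theta_t)\|\ge\|x_t\|.
$$
Its increments are bounded by $C\alpha_{t+1}$. Its martingale part, started from zero at time $\tau$, therefore converges, and the limit has conditional second moment at most $C^2\beta_n^2$. On $E_n$ this limit is at most $-2C\beta_n$. Chebyshev's inequality gives the bound.

*Step 2: $\chi:=\operatorname P(E_n\cap\{\tau=\infty\}\mid\mathcal F_n)$ is bounded away from one.* If $\tau=n$, then $\chi=0$. Otherwise $\|x_{t\wedge\tau}\|\le3C\beta_n$ for all $t\ge n$, since $\alpha_k\le\beta_n$ for $k>n$. On $\{t<\tau\}$,
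$$
\operatorname E[\|x_{t+1}\|^2\mid\mathcal F_t]\ge\|x_t\|^2+c\alpha_{t+1}^2.
$$
Also, $x_{t\wedge\tau}\to0$ on $E_n\cap\{\tau=\infty\}$. Hence
$$
c\beta_n^2\chi\le\limsup_{t\to\infty}\operatorname E[\|x_{t\wedge\tau}\|^2\mid\mathcal F_n]\le9C^2\beta_n^2(1-\chi).
$$
Thus $\chi\le\chi_0:=9C^2/(c+9C^2)<1$.

For all $k\le n$, the two steps give
$$
\operatorname P(E_k\mid\mathcal F_n)\le\operatorname P(E_n\mid\mathcal F_n)\le\chi+\tfrac14(1-\chi)\le\tfrac14(1+3\chi_0)<1.
$$
As $n\to\infty$, the left-hand side converges almost surely to the indicator of $E_k$, by Lévy's zero–one law. So $\operatorname P(E_k)=0$ for every $k$. ∎
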